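# Sharp Pilot-Length Threshold of Vote-Based Downlink CSI Recovery for FDD Massive MIMO Systems With Gaussian Pilots and Many Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base station with $M$ antennas broadcasts $T$ pilots to $K$ users. Each angular-domain channel has $s$ paths, $s_c$ of which are common to all users. A known two-stage receiver decodes each user by block $\ell_1$-minimization, lets the estimated supports vote, and decodes again with weights. We determine how many pilots it needs as $M,K\to\infty$. We assume Gaussian pilots, Rayleigh gains, a fixed number $N$ of receive antennas, $\log^2M\le s\le M^{1-c}$, and an SNR bounded away from zero. The pilot length lies between a constant multiple of $s$ and a constant fraction of $s\log(M/s)/N$, so a single decoding fails. The vote finds almost all of the common support above $T=s(1+1/\mathrm{SNR})(\log_K(M/s)-1)$. Below this length, almost no common path receives a vote, and at bounded SNR this remains true for every rule by which a user might choose its $s$ indexes. Without noise, if $s-s_c=o(s)$ and $K$ grows faster than every power of $\log M$, the pilot length for exact recovery with the best weights is asymptotically $\max\{s(\log_K(M/s)-1),\ s+(s-s_c)\log(M/s)/N\}$. With a fully common support, $\sqrt{M/s}$ users therefore bring the scheme down to the limit $T\sim s$, although each first-stage estimate misses almost the whole support. The main tool is an entrywise description of block $\ell_1$-minimization below its phase transition.**

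***Index Terms*—Block sparsity, channel estimation, compressive sensing, massive MIMO, phase transition, voting.**

## I. INTRODUCTION

### A. Background

In frequency division duplexing (FDD) massive MIMO, downlink channel state information (CSI) has to be learned from pilots, and their number is the main cost. Rao and Lau [2] used the fact that angular-domain channels are sparse and share part of their support. Tseng, Wu and Lee [1] built a convex receiver on this model. Its first stage runs block $\ell_1$-minimization for each user and estimates the common support by a vote. Its second stage runs weighted block $\ell_1$-minimization.

The analysis in [1], which follows [3], uses the restricted isometry property (RIP). It takes as given the fraction $\alpha$ of the support found in the first stage, and it certifies an improvement only when $\alpha>1/2$. It does not determine $\alpha$, and the number of users does not enter its bounds. The authors also note that these bounds do not always predict the best weights, and they ask for a sharper method. The question that motivates the scheme has thus remained open: how many pilots does the vote save?

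Voting has been studied in other settings. Sundman et al. [4] postulate a probabilistic model for the output of each decoder. The closest results are those of Amiraz, Krauthgamer and Nadler [5], [6] and of Fonseca and Nadler [7]. They show that many unreliable machines can find a support together, because true indexes are named more often than false ones, and we use the same principle. In their work the local failures are caused by noise, and the matrices are good enough for noiseless recovery. They are orthogonal in [5], have coherence below $1/(2s-1)$ in [6], and have at least of order $s\log M$ rows in [7]. For one user, Khajehnejad et al. [8] study two-step reweighting just beyond the $\ell_1$ threshold. We consider decoders that are arbitrarily far beyond it.

### B. Paper Contribution

All results hold under Assumptions I–III of Section II. Put $L=\log(M/s)$.

1. We describe every row of the first-stage solution, with a polynomially small failure probability (Theorem 4.1). This determines $\alpha$. The soft-thresholding form is familiar from state evolution [9], [10], which describes averages over coordinates at linear sparsity. A vote depends on rare events at single coordinates, which such averages do not capture.
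2. For $K\to\infty$, we locate the sharp threshold of the vote (Theorem 4.3). Up to lower-order terms in the exponent, the condition for success is $K\alpha>1$ instead of $\alpha>1/2$.
3. At bounded SNR, we show that no other way of choosing $s$ indexes per user lowers this threshold, whatever its complexity (Theorem 4.4). Reeves, Xu and Zadik [11] showed that a vanishing fraction of a sparse binary signal is recoverable from too few noisy measurements. Here we need the rate at which the fraction vanishes.
4. Without noise, we find the pilot length of the complete scheme, optimized over the weights, when $s-s_c=o(s)$ and $K$ is superpolylogarithmic in $M$ (Theorem 4.5). For a fully common support it is
$$s\,\max\{1,\ \log_K(M/s)-1\}.$$
The vote changes the base of the logarithm in the usual $s\log(M/s)$ law.

Section II gives the model, Section III the scheme, and Section IV the results. Section V concludes, and the Appendix contains the proofs.

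## II. SYSTEM MODEL AND BASIC ASSUMPTIONS

### A. Channel Model

User $i$ observes
$$Y_i=XH_i+W_i,\qquad 1\le i\le K. \tag{2.1}$$
Here $X\in\mathbb C^{T\times M}$ is the pilot matrix, with columns $x_j$, and $H_i\in\mathbb C^{M\times N}$ is the angular-domain channel. This is model (3.1) of [1], multiplied by $\sqrt T$. The *support* $S_i$ is the set of nonzero rows of $H_i$.

*Assumption I:* $S_i=S_c\cup I_i$, where $S_c$ is a uniformly random set of size $s_c$. Given $S_c$, the sets $I_i$ are independent uniformly random subsets of its complement, of size $d=s-s_c$. The numbers $1\le s_c\le s$ are known.

*Assumption II:* The entries of $X$ and the nonzero entries of the $H_i$ are $\mathcal{CN}(0,1)$. The entries of the $W_i$ are $\mathcal{CN}(0,\sigma^2)$, where $\sigma=0$ is allowed. All of these are independent of each other and of the supports. The receive SNR is $s/\sigma^2$.

*Assumption III:* $N$ and $c_0\in(0,1)$ are fixed, $M\to\infty$, and
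$$\log^2M\le s\le M^{1-c_0},\qquad \sigma^2\le s/c_0,\qquad c_0s\le T\le(1-c_0)\,sL/N. \tag{2.2}$$

The upper limit on $T$ places us in the range where a single block $\ell_1$-minimization fails.

### B. Downlink CSI Feedback and Estimation Protocol

As in [1] and [2], each user returns $Y_i$ to the base station without error. All users share the same $X$, so their estimates are dependent.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. We also put $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$ and $\|Z\|_{2,1}=\sum_j\|z_j\|$, where the $z_j$ are the rows of $Z$. Logarithms without a base are natural.

## III. THE TWO-STAGE SCHEME

### A. Downlink CSI Estimation by Voting and Reweighting

We study the following form of the scheme of [1], with its tolerance $\varepsilon=\sigma\sqrt{TN}$.

*Stage I.* For each user, solve
$$\min_Z\ \|Z\|_{2,1}\quad\text{s.t.}\quad\|Y_i-XZ\|_F\le\varepsilon. \tag{P1}$$
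The *ballot* $\hat S_i$ lists the $s$ largest nonzero rows of a minimizer, or all nonzero rows if there are fewer. The set $\hat S_c$ consists of the $s_c$ indexes that appear on the most ballots. An index without a vote is never selected, and ties are broken in a fixed order.

*Stage II.* Given deterministic weights $0\le w_c\le w\le1$, put $w_j=w_c$ on $\hat S_c$, $w_j=w$ on $\hat S_i\setminus\hat S_c$, and $w_j=1$ elsewhere. Solve
$$\min_Z\ \sum_jw_j\|z_j\|\quad\text{s.t.}\quad\|Y_i-XZ\|_F\le\varepsilon. \tag{P2}$$

### B. Discussions

1. A Gaussian matrix has the RIP of order $s$ only when $T$ is at least of order $sL$. An RIP analysis therefore cannot detect a saving of more than a constant factor.
2. Both stages use the same measurements. We do not split the data, and we do not treat the estimated supports as independent of $X$.
3. The simulations in [1] use Bernoulli pilots. Our proofs use Gaussian conditioning and cover Gaussian pilots only.

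## IV. SHARP PERFORMANCE GUARANTEES

Assumptions I–III are in force throughout, and $\eta\in(0,1)$ is fixed. Put
$$\tau=\frac{T}{s+\sigma^2},\qquad \Theta=\frac{L}{1+\tau}.$$

### A. The Output of Stage I

We drop the user index. Let $h\sim\mathcal{CN}(0,I_N)$, and let $t>0$ be the unique solution of
$$\frac{Tt^2}{L}=v,\qquad v:=\sigma^2+\frac sN\,\mathbb E\min\{\|h\|^2,t^2\}. \tag{4.1}$$
For a row $z$, define $\operatorname{soft}_t(z)=(1-t/\|z\|)_+z$ and $\operatorname{clip}_t(z)=z-\operatorname{soft}_t(z)$. With $h_k$ the rows of $H$, put
$$\xi_j=\frac1T\,x_j^*\Big(\sum_{k\ne j}x_k\operatorname{clip}_t(h_k)+W\Big).$$

**Theorem 4.1:** Fix $\delta>0$. With probability $1-O(M^{-5})$, every minimizer $\hat Z$ of (P1) satisfies $\|\hat Z\|_{2,1}\le Cs/t$ and
$$\hat z_j=\operatorname{soft}_t(h_j+\xi_j+r_j),\qquad\|r_j\|\le\delta t,\qquad\text{for all }1\le j\le M. \tag{4.2}$$
The constant $C$ depends only on $N$ and $c_0$.

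*Proof:* See Appendix B.

Let $\alpha=\mathbb E|\hat S_i\cap S_i|/s$ be the expected fraction of the support on a ballot.

**Corollary 4.2:** We have $\alpha-\mathbb P(\|h\|>t)\to0$. If $T=o(sL)$, then $\alpha=e^{-(1+o(1))\Theta}$.

*Proof:* See Appendix C.

For example, if $\sigma=0$ and $T=\tau s$ with $\tau$ fixed, a ballot contains only a fraction $(s/M)^{1/(1+\tau)+o(1)}$ of the support.

### B. The Threshold of the Vote

Define
$$T_{\rm v}=(s+\sigma^2)\Big(\frac{\log(M/s)}{\log K}-1\Big). \tag{4.3}$$

**Theorem 4.3:** Let $K\to\infty$.

(a) If $T\ge(1+\eta)T_{\rm v}$, then $|\hat S_c\cap S_c|/s_c\to1$ in probability. If also $\log K/\log\log M\to\infty$, then $\mathbb P(\hat S_c=S_c)\to1$.

(b) If $T\le(1-\eta)T_{\rm v}$, then the expected fraction of $S_c$ that appears on at least one ballot tends to zero. Moreover, for any weights and any given user, with probability tending to one every minimizer $Z'$ of (P2) satisfies $\|Z'-H_i\|_F^2\ge(1-o(1))\|H_i\|_F^2$.

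*Proof:* See Appendix C.

At bounded SNR, the failure in (b) cannot be repaired by a better first stage.

**Theorem 4.4:** Suppose also that $\sigma^2\ge c_0s$ and $T=o(sL)$. Every rule, possibly randomized, that maps $(X,Y_i)$ to a set $\mathcal L_i$ of at most $s$ indexes satisfies
$$\mathbb E|\mathcal L_i\cap S_i|\le s\,e^{-(1-o(1))\Theta},$$
uniformly over the rule. Consequently, if $K\to\infty$ and $T\le(1-\eta)T_{\rm v}$, the expected fraction of $S_c$ contained in $\bigcup_i\mathcal L_i$ tends to zero.

*Proof:* See Appendix D.

*Remarks:*

1. The gain from voting is of order $\log K$. It resembles the multiuser diversity gain of opportunistic scheduling [14]: a path is reported by the few users for whom it is unusually strong.
2. The threshold does not depend on $N$ to first order. It can be smaller than $s$, so the vote can identify a support larger than the pilot length.
3. Theorem 4.4 limits schemes that select among nominated indexes. It does not limit joint processing of the $Y_i$. For $s_c=s$, thresholding the pooled energies $\sum_i\|x_j^*Y_i\|^2$ is the multichannel method of [15]. Given $X$, these statistics are Gamma variables whose scales differ by a factor $(1+o(1))(1+\tau)$ between true and false indexes, so $K=O(\log M)$ users suffice. When $T=O(s)$, a vote needs a power of $M$.

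### C. Pilot Length and Selection of the Weighting Coefficients

Let $\sigma=0$. We say that user $i$ is *recovered* if $H_i$ is the unique minimizer of (P2). Define
$$T^\star=\max\Big\{s\Big(\frac{\log(M/s)}{\log K}-1\Big),\ \ s+\frac{(s-s_c)\log(M/s)}{N}\Big\}. \tag{4.4}$$

**Theorem 4.5:** Let $\sigma=0$ and $\log K/\log\log M\to\infty$.

(a) If $T\ge(1+\eta)T^\star$ and $(w_c,w)=(0,1)$, then any given user is recovered with probability tending to one.

(b) If $T\le(1-\eta)T^\star$ and $s-s_c=o(s)$, then for every choice of $(w_c,w)$ any given user is recovered with probability tending to zero.

*Proof:* See Appendix E.

*Remarks:*

1. Let $s_c=s$ and $K=(M/s)^\gamma$ with $\gamma>0$ fixed. Then $T^\star=s\max\{1,1/\gamma-1\}$, so the logarithmic factor disappears. The value $T^\star=s$ is reached exactly when $\gamma\ge1/2$. No method can use fewer than $s$ pilots, even if it knows the support.
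2. When $s-s_c=o(s)$, the weights $(0,1)$ are optimal to first order. They trust the vote completely and ignore the user's own ballot. Near $T^\star$ we have $\alpha\to0$, and minimizing the RIP bound as in [1, Theorem 4.5] would select $(1,1)$. That choice repeats Stage I and gains nothing.

## V. CONCLUSIONS

For Gaussian pilots, Rayleigh gains and many users, we have found the pilot length at which a vote among failed block $\ell_1$ decoders starts to work. At bounded SNR no other ballots of the same size do better. Without noise, and with few individual paths, we have also found the pilot length of the whole two-stage scheme.

The results are first-order asymptotics and do not quantify the performance of small arrays. We have not determined the best weights when a constant fraction of the paths is individual. In that case Theorem 4.5 gives only a sufficient pilot length.

## APPENDIX

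### A. Preliminaries

The constants $C,c>0$ depend only on $N$, $c_0$ and $\eta$, unless a subscript shows otherwise. They do not depend on the small fixed number $\delta$. An event is *likely* if it fails with probability $O(M^{-6})$. We use standard concentration of Gaussian matrices, of Lipschitz functions of Gaussian vectors, and of subexponential sums without comment. For $g\sim\mathcal{CN}(0,I_N)$,
$$e^{-r}\le\mathbb P(\|g\|^2>r)\le\delta^{-N}e^{-(1-\delta)r}. \tag{A.1}$$

As a function of $t$, the ratio $v/t^2$ decreases strictly to zero, and its limit at $t=0$ is at least $s/N$. So (4.1) has a unique solution. By (2.2), $\mathbb E\min\{\|h\|^2/t^2,1\}\le1-c_0$. Hence there are constants $t_0,\tau_0>0$ with
$$t_0\le t\le C\sqrt L,\quad v\asymp s,\quad\sigma^2\le(1-c)v,\quad\tau\ge\tau_0,\quad L\asymp\log M. \tag{A.2}$$
Also, $t\to\infty$ if and only if $T=o(sL)$, and in that case $t^2\sim L/\tau$.

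**Lemma A.1:** The following events are likely.

(i) $\|X_S\|\le C\sqrt T$, and $\|x_j\|^2=(1+o(1))T$ for all $j$.

(ii) Every $Z$ satisfies $\|Z\|_F\le C\|XZ\|_F/\sqrt T+C\sqrt{L/T}\,\|Z\|_{2,1}$.

(iii) For a given set $A$ of at least $M/2$ indexes, every $\Lambda\in\mathbb C^{T\times N}$ with $\max_{k\in A}\|x_k^*\Lambda\|\le1$ satisfies $\|\Lambda\|\le(1+\delta)/\sqrt L$.

*Proof:* Part (i) is standard.

For (ii), the net argument of [16] shows that $X/\sqrt T$ has the RIP of order $k=\lfloor cT/\log M\rfloor$ with constant $1/2$, except with probability $2e^{-cT}$. Summing over columns gives the same inequality for matrices with $k$ nonzero rows. Split $Z$ into groups $Z_1,Z_2,\dots$ of $k$ rows, in decreasing order of norm. Then $\sum_{l\ge2}\|Z_l\|_F\le\|Z\|_{2,1}/\sqrt k$. The RIP gives $\|Z_1\|_F\le\sqrt{2/T}\,\|XZ\|_F+\sqrt3\sum_{l\ge2}\|Z_l\|_F$, and (ii) follows.

Part (iii) is a sharp form of the quotient property [17]. For a fixed unit vector $a$,
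$$\mathbb P\Big(\max_{k\in A}|x_k^*a|^2\le(1-\delta)L\Big)\le\exp(-se^{\delta L}/2).$$
The unit sphere has a $T^{-1/2}$-net with at most $(9T)^T$ points, and $T\log(9T)=o(se^{\delta L})$. Together with (i), this gives $\max_{k\in A}|x_k^*a|\ge\sqrt{(1-\delta)L}-2$ for all unit $a$. Apply this to the directions of the vectors $\Lambda u$ with $\|u\|=1$. ∎

The dual of (P1) is to maximize
$$\mathcal D(\Lambda)=\langle\Lambda,Y\rangle-\varepsilon\|\Lambda\|_F\quad\text{subject to}\quad\|x_k^*\Lambda\|\le1\ \text{ for all }k.$$
Since $X$ has full row rank, both optima are attained and are equal. Optimal pairs satisfy $x_k^*\hat\Lambda\in\partial\|\hat z_k\|$. By (iii) and (4.1), it is likely that
$$\|\hat Z\|_{2,1}\le\|\hat\Lambda\|_F\|Y\|_F\le C\sqrt{Ts/L}\le Cs/t. \tag{A.3}$$

### B. Proof of Theorem 4.1

The proof combines a leave-one-out argument, as in [13], with a variant of the primal-dual witness method [12].

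It is likely that $\|\xi_j\|\le C_1t$ for a constant $C_1$. Indeed, given everything except $x_j$, the row $\xi_j$ is Gaussian with covariance $(1+o(1))(t^2/L)I$ on a likely event.

Fix $j$ and a deterministic row $u$ with $\|u\|\le(C_1+2)t$. Put $Y^u=Y-x_j(h_j-u)$. Consider the leave-one-out dual problem
$$\max_\Lambda\ \mathcal D_u(\Lambda):=\langle\Lambda,Y^u\rangle-\varepsilon\|\Lambda\|_F\quad\text{s.t.}\quad\|x_k^*\Lambda\|\le1\ \ (k\ne j). \tag{B.1}$$

**Lemma B.1:** For each fixed $\delta>0$, it is likely that (B.1) has a maximizer $\Lambda^u$ with $\|t\,x_j^*\Lambda^u-u-\xi_j\|\le\delta t$.

*Proof:* Let $B$ have rows $b_k=\operatorname{clip}_t(h_k)$ for $k\ne j$, and $b_j=u$. Let $Z^\circ$ have rows $\operatorname{soft}_t(h_k)$ for $k\neq j$, and zero in row $j$. Put
$$\tilde Y=XB+W,\qquad\Lambda_0=\tilde Y/(Tt),\qquad\Gamma=B^*B+\sigma^2I,\qquad\theta=\sigma/\sqrt v .$$
Then $Y^u=\tilde Y+XZ^\circ$ and $\theta\le1-c$.

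Let $S_0=\{k\in S\setminus\{j\}:\|h_k\|\le t_0/4\}$. Condition on $H$ in the likely event that
$$\Gamma=v(I+o(1)),\qquad\|H\|_F^2\le Cs,\qquad\sum_{k\in S_0}h_k^*h_k\succeq csI .$$
Then $\|Z^\circ\|_{2,1}\le\|H\|_F^2/t\le Cs/t$. It is also likely that $\Lambda_0^*\Lambda_0=(I+o(1))/L$.

*Step 1: A lower bound on the value of (B.1).* Gaussian regression gives $X=\tilde Y\Gamma^{-1}B^*+G$. Here $G$ is independent of $\tilde Y$ and has i.i.d. Gaussian rows with covariance at most $I$. Therefore
$$a_k:=x_k^*\Lambda_0=\frac{b_k}{t}(I+o(1))+n_k, \tag{B.2}$$
where, given $\tilde Y$, the array $n=G^*\Lambda_0$ is centered Gaussian with covariance at most $(1+o(1))I/L$.

For $k\ne j$, put $e_k=((1-\delta)\|a_k\|-1)_+$. Then $e_k\le(\|n_k\|-\delta/2)_+$ on $S$, and $e_k\le(\|n_k\|-1-\delta)_+$ off $S$. By (A.1), the squares of these bounds have total expectation at most
$$C_\delta\big(se^{-c\delta^2L}+Me^{-(1+\delta)L}\big)=o(s/t^2).$$
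Gaussian concentration now shows that it is likely that
$$\|e\|=o(\sqrt s/t),\quad|\langle n,Z^\circ\rangle|=o(s/t),\quad\sum_{k\in S}\|n_k\|^2\le Cs/L,\quad\|n_j\|\le C. \tag{B.3}$$

Let $V$ be the value of (B.1). Let $Z$ be a minimizer of its primal problem, in which $z_j=0$. As in (A.3), $V=\|Z\|_{2,1}\le Cs/t$. Lemma A.1(ii) then gives $\|Z\|_F\le C\sqrt s$. Since $Z$ is feasible,
$$(1-\delta)\mathcal D_u(\Lambda_0)\le(1-\delta)\langle X^*\Lambda_0,Z\rangle\le V+\|e\|\,\|Z\|_F .$$
On every nonzero row of $Z^\circ$ we have $b_k/t=z_k^\circ/\|z_k^\circ\|$. Hence (4.1), (B.2) and (B.3) give
$$\mathcal D_u(\Lambda_0)=\|Z^\circ\|_{2,1}+(1-\theta)Nv/t+o(s/t).$$
It follows that
$$V\ge\|Z^\circ\|_{2,1}+(1-\theta)Nv/t-C\delta s/t. \tag{B.4}$$

*Step 2: A relaxed problem.* Let $J=\{j\}\cup\{k\in S_0:\|a_k\|\le1/2\}$, and let $A$ be its complement. Let $\Lambda$ maximize $\mathcal D_u$ under the constraints indexed by $A$ only. Then $\mathcal D_u(\Lambda)\ge V$.

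The set $A$ contains every index outside $S\cup\{j\}$, so $\|\Lambda\|\le(1+\delta)/\sqrt L$. It also contains the support of $Z^\circ$, so $\langle\Lambda,XZ^\circ\rangle\le\|Z^\circ\|_{2,1}$. Put $\rho=L\langle\Lambda,\Lambda_0\rangle$. Using $\|\Lambda\|_F\ge\langle\Lambda,\Lambda_0\rangle/\|\Lambda_0\|_F$, we get
$$\mathcal D_u(\Lambda)\le\|Z^\circ\|_{2,1}+(1-\theta)\rho v/t+o(s/t).$$
Comparison with (B.4) gives $\rho\ge N-C\delta$. So $\Delta=\Lambda-\Lambda_0$ satisfies
$$L\|\Delta\|_F^2\le N(1+\delta)^2+N-2\rho+o(1)\le C\delta. \tag{B.5}$$

*Step 3: The omitted columns.* An index in $S_0\setminus J$ has $\|n_k\|\ge1/5$. By (B.3) there are at most $Cs/L$ such indexes. Hence $\Gamma_J:=B_J^*B_J+\sigma^2I\succeq csI$.

For each *fixed* set $J$ with this property, regression gives
$$X_J=(\tilde Y-X_AB_A)\Gamma_J^{-1}B_J^*+G'.$$
Here $G'$ is independent of $(\tilde Y,X_A)$ and has i.i.d. Gaussian rows with covariance at most $I$.

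Let $P$ project onto the column space of $\tilde Y$. All the $a_k$ are functions of $(\tilde Y,X_A,PG')$. So is the event that the random set of Step 2 equals $J$. On that event, $\Lambda$ can be chosen as a measurable function of $(\tilde Y,X_A)$, because $Z^\circ$ vanishes on $J$. Conditioning on $(\tilde Y,X_A,PG')$ therefore fixes $\Delta$ and leaves $(I-P)G'$ Gaussian.

For $k\in J$, write
$$x_k=Px_k-(I-P)X_AB_A\Gamma_J^{-1}b_k^*+(I-P)g'_k .$$
The first term has norm at most $C\sqrt L\|a_k\|\le C\sqrt L$. The second has norm at most $C\|X_S\|\,\|B\|_F\,t/s\le Ct\sqrt{T/s}\le C\sqrt L$. For the third, $\|g_k'^*(I-P)\Delta\|\le C\sqrt L\|\Delta\|_F$ except with conditional probability $M^{-7}$. By (B.5), it is likely that
$$\|x_k^*\Delta\|\le C\sqrt\delta\qquad\text{for all }k\in J.$$

For small $\delta$, this gives $\|x_k^*\Lambda\|\le1$ on $J\setminus\{j\}$. So $\Lambda$ is feasible for (B.1), and hence it is a maximizer. Finally, $ta_j=(\|x_j\|^2/T)u+\xi_j$. Renaming $\delta$ proves the lemma. ∎

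*Proof of Theorem 4.1:* Take $\delta<1/10$. Apply Lemma B.1 to every $j$ and every $u$ in a $\delta t$-net of the ball of radius $(C_1+2)t$. The net has bounded size, so the total failure probability is $O(M^{-5})$.

Let $(\hat Z,\hat\Lambda)$ be any optimal pair, and put $\hat u=h_j-\hat z_j$. Weak duality bounds $\mathcal D_{\hat u}$ by $\sum_{k\ne j}\|\hat z_k\|$ on the feasible set of (B.1), and $\hat\Lambda$ attains this bound. Thus $\hat\Lambda$ maximizes $\mathcal D_{\hat u}$. Adding the optimality inequalities at $u$ and at $\hat u$ gives
$$\langle x_j^*(\Lambda^u-\hat\Lambda),\,\hat u-u\rangle\le0. \tag{B.6}$$

Put $p=t\,x_j^*\hat\Lambda-\xi_j$, so that $\|p\|\le(C_1+1)t$. Suppose that $\hat u-p=(5\delta t+D)\omega$ with $\|\omega\|=1$ and $D\ge5\delta t$. Choose a net point $u$ within $\delta t$ of $p+5\delta t\omega$. Then $t\,x_j^*(\Lambda^u-\hat\Lambda)$ is within $2\delta t$ of $5\delta t\omega$, and $\hat u-u$ is within $\delta t$ of $D\omega$. Their inner product is at least $3\delta tD-7\delta^2t^2>0$, which contradicts (B.6).

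Hence $r_j:=p-\hat u$ has norm at most $10\delta t$, and
$$\hat z_j+t\,x_j^*\hat\Lambda=h_j+\xi_j+r_j .$$
Since $x_j^*\hat\Lambda\in\partial\|\hat z_j\|$, this is (4.2) after renaming $\delta$. The norm bound is (A.3). ∎

### C. Proofs of Corollary 4.2 and Theorem 4.3

By passing to subsequences, we may assume that $t\to\infty$ or that $t$ has a finite limit. In the second case, constants may also depend on the limit. By (A.3), fewer than $s$ rows of $\hat Z$ have norm above $C/t$, so all such rows are on the ballot.

For each $j$, it is likely that
$$\lambda_j:=\frac1{T^2}\Big(\sum_{k\in S\setminus\{j\}}|x_j^*x_k|^2+\sigma^2\|x_j\|^2\Big)=\frac{1+o(1)}\tau. \tag{C.1}$$

*The case $t\to\infty$.* Put $\zeta_j=x_j^*(Y-x_jh_j)/T$. It is likely that $\sum_k\|\operatorname{soft}_t(h_k)\|^2=o(s)$. Given everything except $x_j$, the row $\zeta_j-\xi_j$ is then Gaussian with variance $o(s/T)=o(t^2/L)$ on a likely event. So it is likely that $\|\zeta_j-\xi_j\|\le\delta t$.

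By Theorem 4.1, outside an event $\mathcal B$ of probability $O(M^{-5})$, both (C.1) and
$$\|h_j+\zeta_j\|>(1+3\delta)t\ \Longrightarrow\ j\in\hat S\ \Longrightarrow\ \|h_j+\zeta_j\|>(1-2\delta)t \tag{C.2}$$
hold for all $j$. Given $(X,S)$, the row $h_j+\zeta_j$ has law $\mathcal{CN}(0,(\lambda_j+\mathbf 1_{j\in S})I)$. Moreover, $t^2/(1+\lambda_j)\sim\Theta$ and $t^2/\lambda_j\sim L$. Now (A.1) gives $\alpha=e^{-(1+o(1))\Theta}$, since $\delta$ is arbitrary.

By Markov's inequality, $\mathbb P(\mathcal B\mid X,S_c)\le M^{-2}$ with probability $1-O(M^{-3})$. Also, an index outside $S_c$ belongs to $I_i$ with probability at most $2e^{-L}$. Hence, with probability tending to one,
$$\mathbb P(j\in\hat S\mid X,S_c)\ \ge p\ \ \text{ for all }j\in S_c,\qquad\mathbb P(j\in\hat S\mid X,S_c)\ \le q\ \ \text{ for all }j\notin S_c, \tag{C.3}$$
where $p=e^{-(1+C\delta)\Theta}$ and $q=e^{-(1-C\delta)L}$. Since $\Theta\le L/(1+\tau_0)$, we have $q/p\le e^{-cL}$ for small $\delta$.

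*The case of bounded $t$.* Here $\tau\asymp L$. The clipped rows are independent, symmetric and bounded. Given $(X,S)$ satisfying (C.1), Hoeffding's inequality therefore gives $\mathbb P(\|\xi_j\|>t/2)\le Ce^{-cL}$.

An index outside $S$ with $\|\xi_j\|\le t/2$ has $\hat z_j=0$. An index with $\|h_j\|>3t+C/t$ and $\|\xi_j\|\le t$ is on the ballot. So (C.3) holds with $p=c$ and $q=e^{-cL}$.

To find $\alpha$, note that $\xi_j\to0$ in probability. Thus (4.2) gives $\alpha\le\mathbb P(\|h\|>t)+o(1)$. For the reverse bound, count the rows with $\|\hat z_j\|>2\delta t$. At most $(\mathbb P(\|h\|>t)+o_P(1))s$ of them lie in $S$. Those outside $S$ have $\|\xi_j\|>(1+\delta)t$, and by (A.1) their expected number is $o(s)$. With probability tending to one there are thus fewer than $s$ such rows, and all of them are on the ballot. This gives $\alpha\ge\mathbb P(\|h\|>(1+4\delta)t)-o(1)$, and Corollary 4.2 follows.

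*Proof of Theorem 4.3(a).* The hypothesis says that $L/\log K\le1+\tau/(1+\eta)$. Since $\tau\ge\tau_0$, it follows that $\log K\ge(1+c)\Theta$. For small $\delta$ we therefore have $Kp\ge K^c$ in both cases.

Given $(X,S_c)$, the ballots are independent. An index outside $S_c$ receives at least $Kp/2$ votes with probability at most
$$(2eq/p)^{Kp/2}\le e^{-cLKp}=o(1/M).$$
An index in $S_c$ receives fewer than $Kp/2$ votes with probability at most $e^{-Kp/8}$.

So, with probability tending to one, only common indexes reach $Kp/2$ votes, and all that do are in $\hat S_c$. The expected fraction of $S_c$ that falls short is at most $e^{-K^c/8}$. If $\log K/\log\log M\to\infty$, this is $o(1/M)$. ∎

*Proof of Theorem 4.3(b).* The hypothesis gives $T=o(sL)$ and $\log K\le(1-c)\Theta$. Hence $K\alpha\to0$. Given $(X,Y_i,S_i)$, the set $S_c$ is a uniformly random subset of $S_i$ of size $s_c$. Therefore
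$$\mathbb E|\hat S_i\cap S_c|=\alpha s_c,\qquad\mathbb E|\hat S_i\cap I_i|=\alpha d. \tag{C.4}$$
A union bound over the users proves the first claim.

An index in $\hat S_c\setminus\hat S_1$ is still elected if ballot 1 is removed. The set elected by the other users is independent of $I_1$ given $S_c$. Thus, whenever $T=o(sL)$,
$$\mathbb E|I_1\cap(\hat S_1\cup\hat S_c)|\le\alpha d+\frac{ds_c}{M-s_c}=o(d). \tag{C.5}$$

So all but $o_P(s)$ indexes of $S_1$ have weight one in (P2). Since $\hat Z$ is feasible for (P2), we have $\sum_jw_j\|z'_j\|\le Cs/t$. Consequently, all but $o_P(s)$ indexes of $S_1$ have $\|z_j'\|\le t^{-1/2}\to0$. Any $o(s)$ rows of $H_1$ carry energy $o_P(s)$, and the second claim follows. ∎

### D. Proof of Theorem 4.4

By applying the rule after a random permutation of the columns, we may assume that it is permutation equivariant. Condition on $1\in S$ and on $h_1=h$. Write $x=x_1$, and let $X'$ and $H'$ denote the remaining columns and rows. Then
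$$Y=X'H'+R,\qquad R=xh+W .$$
Let $f(x,X',Y)\in[0,1]$ be the probability that the rule lists index 1, and let $\alpha(h)=\mathbb E[f\mid h]$.

Put $y=\|h\|\sqrt{\tau/L}$. We shall prove that, for large $M$ and uniformly in $h$ and in the rule,
$$\alpha(h)\le2\exp\big(-L(1-\delta-y)_+^2\big). \tag{D.1}$$
We may assume that $0<y\le1-\delta$. Then $\|h\|^2\le CLs/T=o(s)$.

Put $\kappa=\sigma^2/(s+\sigma^2)$, $e=h^*/\|h\|$, and $\Delta(H')=Y-X'H'-\kappa Y$. Let $\Delta_1,\Delta_2$ be the values of $\Delta$ at two independent samples from the posterior of $H'$ given $(X',Y)$.

**Lemma D.1:** For each fixed $\gamma>0$, we have $\mathbb P(|\langle\Delta_1e,\Delta_2e\rangle|>\gamma Ts)\le e^{-c_\gamma s}$.

*Proof:* We may take the first sample to be the true $H'$, and we call the second $H''$. Let $\varphi_\Sigma$ be the density of a $T\times N$ matrix with i.i.d. $\mathcal{CN}(0,\Sigma)$ rows. Put $\Omega=\sigma^2I+h^*h$ and $\psi=\varphi_{(s+\sigma^2)I}$.

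Fix a small $\vartheta>0$, and then a sufficiently small $\vartheta'>0$. Except with probability $e^{-c_\vartheta s}$, the following conditions hold.

- $H'^*H'$ and $H''^*H''$ are within $\vartheta s$ of $sI$ in norm.
- $\|X'H'\|_F$ and $\|R\|_F$ are at most $C\sqrt{Ts}$.
- Every set of at most $\vartheta's$ rows of $H'$ has energy at most $\vartheta^2s$.
- The conditional density of $Y$ satisfies $p(Y\mid X')\ge e^{-\vartheta T}\psi(Y)$.

The third condition follows from a union bound over the sets. The fourth fails with probability at most $e^{-\vartheta T}$, because $\psi$ integrates to one.

Let $\mathcal E$ be the event that the first three conditions and the inequality in the lemma hold. By Bayes' rule, it suffices to bound
$$e^{\vartheta T}\,\mathbb E\big[\mathbf 1_{\mathcal E}\,\varphi_\Omega(Y-X'H'')/\psi(Y)\big], \tag{D.2}$$
where $H''$ is now an independent sample from the prior.

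The two supports share more than $\vartheta's$ indexes with probability at most $2^s(s/(M-1))^{\vartheta's}$. Since $\sigma^2\asymp s$, the density ratio in (D.2) is at most $e^{CT}$. Since $T=o(sL)$, this case contributes at most $e^{-\vartheta'sL/2}$.

In the remaining case, $\|H'^*H''\|\le2\vartheta s$. Condition on $H'$, $H''$, $X'H'$ and $R$. This fixes $Y$ and $\Delta_1$. Regression gives
$$X'H''=X'H'A+G,\qquad A=(H'^*H')^{-1}H'^*H'',$$
where $\|A\|\le4\vartheta$ and $G$ has i.i.d. Gaussian rows with covariance $\Sigma=sI+O(\vartheta s)$. Put $Y^\circ=Y-X'H'A$. Integration over $G$ gives
$$\mathbb E_G\big[\mathbf 1_{\mathcal E}\,\varphi_\Omega(Y^\circ-G)\big]=\varphi_{\Omega+\Sigma}(Y^\circ)\,\tilde{\mathbb P}(\mathcal E).$$
Under $\tilde{\mathbb P}$, the matrix $Y-X'H''$ is Gaussian with mean $Y^\circ(\Omega+\Sigma)^{-1}\Omega$. Its rows are independent and have covariance at most $\Omega$.

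We have $\varphi_{\Omega+\Sigma}(Y^\circ)\le e^{C\vartheta T}\psi(Y)$. The mean is within $C\vartheta\sqrt{Ts}$ of $\kappa Y$ in Frobenius norm. So under $\tilde{\mathbb P}$, the variable $\langle\Delta_1e,\Delta_2e\rangle$ is Gaussian with mean $O(\vartheta Ts)$ and variance $O(Ts^2)$. This case therefore contributes at most $2e^{C\vartheta T-c\gamma^2T}$ to (D.2). Taking $\vartheta$ much smaller than $\gamma^2$ proves the lemma. ∎

*Proof of (D.1).* Put $\sigma_h^2=\sigma^2+\|h\|^2$ and $\beta=\|h\|^2/\sigma_h^2\le CL/T$. Given $(X',Y,H')$, the column $x$ has law $\mathcal{CN}(m+\nu,(1-\beta)I)$, where
$$m=\kappa Yh^*/\sigma_h^2,\qquad\nu=\Delta(H')h^*/\sigma_h^2 .$$
It is likely that $\|x-m-\nu\|^2/(1-\beta)\ge T-C\sqrt{T\log M}$. On that event, the ratio of this density to the density of $\mathcal{CN}(m+\nu,I)$ is at most
$$\exp\big(T\beta^2+C\beta\sqrt{T\log M}\big)=e^{o(L)}.$$

Put $y'=y+\delta/2$. Both the event $\mathcal G=\{\|m\|^2\le y'^2L\}$ and the event $\{\|\nu\|^2\le CL\}$ are likely. Let $g\sim\mathcal{CN}(0,I_T)$ be independent of everything else. Then
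$$\alpha(h)\le O(M^{-6})+e^{o(L)}\,\mathbb E\big[\mathbf 1_{\mathcal G}\,f(m+g,X',Y)\,\mathcal R\big], \tag{D.3}$$
where
$$\mathcal R=\mathbb E\big[\mathbf 1_{\|\nu\|^2\le CL}\;e^{2\langle g,\nu\rangle-\|\nu\|^2}\ \big|\ X',Y,g\big].$$

Fix an integer $k$, and let $\nu_1,\dots,\nu_k$ come from independent posterior samples. Integration over $g$ gives
$$\mathbb E\mathcal R^k=\mathbb E\Big[\prod_a\mathbf 1_{\|\nu_a\|^2\le CL}\,\exp\Big(2\sum_{a<b}\langle\nu_a,\nu_b\rangle\Big)\Big].$$
We have $|\langle\nu_1,\nu_2\rangle|\le CL\,|\langle\Delta_1e,\Delta_2e\rangle|/(Ts)$. By Lemma D.1, for every $\gamma>0$,
$$\mathbb E\mathcal R^k\le e^{Ck^2\gamma L}+k^2e^{Ck^2L-c_\gamma s}.$$
Since $L=o(s)$, it follows that $\mathbb E\mathcal R^k\le e^{o(L)}$.

If $x$ is replaced by $g$ while $Y$ is kept, index 1 becomes exchangeable with the $M-s$ indexes outside $S$. Hence
$$\mathbb Ef(g,X',Y)\le s/(M-s+1)\le2e^{-L}.$$
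The vector $m$ is a function of $Y$. A Gaussian shift and Hölder's inequality with exponent $1/y'$ give
$$\mathbb E\big[\mathbf 1_{\mathcal G}f(m+g,X',Y)\big]\le(2e^{-L})^{1-y'}e^{(y'-y'^2)L}\le2e^{-(1-y')^2L}.$$
A second use of Hölder's inequality, in (D.3), yields
$$\alpha(h)\le O(M^{-6})+\exp\big(-(1-1/k)(1-y')^2L+o(L)\big).$$
Since $(1-y')^2\ge(1-\delta-y)^2+\delta^2/4$, choosing $k>8/\delta^2$ proves (D.1).

*End of the proof.* By the Cauchy–Schwarz inequality,
$$\|h\|^2+L(1-\delta-y)_+^2\ge(1-\delta)^2\Theta .$$
Averaging (D.1) over $h$ therefore gives
$$\mathbb E\alpha(h)\le2e^{-(1-\delta)^3\Theta}\,\mathbb Ee^{(1-\delta)\|h\|^2}=2\delta^{-N}e^{-(1-\delta)^3\Theta}.$$
Since $\Theta\to\infty$ and $\delta$ is arbitrary, the first assertion follows. The second follows from the argument for (C.4) and a union bound. ∎

### E. Proof of Theorem 4.5

We drop the user index. Let $U_I$ be the $d\times N$ matrix with rows $h_j/\|h_j\|$, $j\in I$.

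*Part (a).* By Theorem 4.3(a), $\hat S_c=S_c$ with probability tending to one. It therefore suffices to treat the program with weight zero on $S_c$ and weight one elsewhere. We use an inexact dual certificate, in the manner of [18].

Extend $U_I$ by zero to a matrix $U$ with rows indexed by $S$, and put $\Lambda_0=X_S(X_S^*X_S)^{-1}U$. The inverse Wishart law gives
$$\|\Lambda_0\|^2=(1+o_P(1))\,\|U^*U\|/(T-s).$$
We have $\|U^*U\|=d/N+O_P(\sqrt d)$ and $T-s\ge\eta s+(1+\eta)dL/N$. Hence $\|\Lambda_0\|^2\le1/((1+\eta/2)L)$ with probability tending to one.

For $k\notin S$, put $e_k=(\|x_k^*\Lambda_0\|-1+\delta)_+$. These columns are independent of $\Lambda_0$. For small $\delta$, (A.1) gives $\|e\|^2=O_P(se^{-\eta L/4})=o_P(s/L)$.

Suppose that $X\Delta=0$ and that $H+\Delta$ has no larger objective value than $H$. Then
$$0\ge\langle U,\Delta_S\rangle+\|\Delta_{S^c}\|_{2,1}=\|\Delta_{S^c}\|_{2,1}-\langle X_{S^c}^*\Lambda_0,\Delta_{S^c}\rangle\ge\delta\|\Delta_{S^c}\|_{2,1}-\|e\|\,\|\Delta_{S^c}\|_F .$$
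Project $X_{S^c}$ onto the orthogonal complement of the range of $X_S$. The result is a standard Gaussian matrix with $T-s\ge\eta s$ rows, and it annihilates $\Delta_{S^c}$. Lemma A.1(ii), applied to this matrix, gives $\|\Delta_{S^c}\|_F\le C\sqrt{L/s}\,\|\Delta_{S^c}\|_{2,1}$. Thus $\Delta_{S^c}=0$. Since $X_S$ is injective, $\Delta=0$.

*Part (b).* Here $T=o(sL)$. If $T\le(1-\eta)T_{\rm v}$, Theorem 4.3(b) applies. Passing to a subsequence, we may thus assume that
$$T\le(1-\eta)(s+dL/N). \tag{E.1}$$
If $H$ minimizes (P2), there is a matrix $\Lambda$ with
$$x_j^*\Lambda=w_jh_j/\|h_j\|\quad(j\in S),\qquad\|x_j^*\Lambda\|\le1\quad(\text{all }j). \tag{E.2}$$

Suppose first that $T<s$. Almost surely, $X_S$ has a kernel vector $z$ with no zero entry, and we choose it as a function of $X_S$. Then (E.2) implies $\sum_{j\in S}\bar z_jw_jh_j/\|h_j\|=0$. There are finitely many possible assignments of weights. For each one that does not vanish on $S$, this equation has probability zero. If the weights vanish on $S$, the minimizer is not unique.

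Now let $T\ge s$. By (E.1), $s\le T\le CdL$, and in particular $d\to\infty$. Lemma A.1(iii) gives $\|\Lambda\|_F^2\le(1+o_P(1))N/L$.

Let $S'$ consist of the first $s'=\lfloor(1-\eta/2)s_c\rfloor$ indexes of $S_c$. Define $U$ to equal $U_I$ on $I$, to equal $-X_{S'}^\dagger X_IU_I$ on $S'$, and to vanish elsewhere. Then $XU$ is the projection of $X_IU_I$ onto the orthogonal complement of the range of $X_{S'}$. Therefore
$$\|XU\|_F^2=(1+o_P(1))\,d(T-s').$$
With $u_j$ the rows of $U$ and $\chi_j=\langle u_j,h_j/\|h_j\|\rangle$, (E.2) gives
$$\langle XU,\Lambda\rangle=\sum_{j\in I}w_j+w_c\sum_{j\in S'}\chi_j+\sum_{j\in F}(w_j-w_c)\chi_j,\qquad F=S'\setminus\hat S_c. \tag{E.3}$$

The first sum is $d-o_P(d)$, by (C.5).

For the second sum, it is likely that $\|(X_{S'}^*X_{S'})^{-1}\|\le C/T$. Given $X_{S'}$ and $U_I$, each $u_j$ with $j\in S'$ is then Gaussian with variance at most $Cd/T$. These rows are independent of the symmetric rows $h_j$, $j\in S'$. So the second sum is $O_P(\sqrt{sd/T})=o_P(d)$.

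For the third sum, an index in $F$ is either on the user's ballot or has weight one. The number of the first kind is $O_P(\alpha s)$, and $\alpha s\le2s/\Theta\le4T/L$ by Corollary 4.2. The number of the second kind is at most $\|X_S^*\Lambda\|_F^2=O_P(T/L)$. By Hölder's inequality, the third sum is at most
$$|F|^{3/4}\Big(\sum_{j\in S'}\|u_j\|^4\Big)^{1/4}=O_P\big((T/L)^{3/4}(sd^2/T^2)^{1/4}\big)=O_P(dL^{-1/4})$$
in absolute value.

Thus (E.3) gives
$$(1-o_P(1))\,d\le\|XU\|_F\|\Lambda\|_F\le(1+o_P(1))\sqrt{d(T-s')N/L}.$$
Equivalently, $T\ge s'+(1-o_P(1))\,dL/N$. This contradicts (E.1), so with probability tending to one no matrix $\Lambda$ satisfies (E.2). ∎
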